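# MIN/MAX Rule Bases with a Fixed Number of Intermediate Propositions Are Predictable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knowledge base refinement, certainty factors, inference nets, PAC learning, assignment problem, pseudorandom generators.

## Abstract

Valtorta showed that fitting rule strengths to cases is NP-hard, even for MIN/MAX rule bases with two intermediate propositions. We ask instead for a classifier, of any form, that agrees with the correctly tuned rule base on most future cases. For MIN/MAX rule bases of size $n$ with at most $r$ intermediate propositions, we find one in time $n^{O(r+1)}$ times a polynomial in the accuracy parameters. The algorithm sees only the inputs and the class of each case. It needs no estimates of the strengths, no bound on their precision, and no assumption on the distribution of cases. It also tolerates bounded label noise.

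Assuming local pseudorandom generators of every polynomial stretch, the exponent must grow with $r$. Under the same assumption, every continuous t-conorm other than MAX, including MYCIN's probabilistic sum, makes prediction intractable with a single intermediate proposition. For inference trees with independent inputs, however, we show that all t-norms and t-conorms allow prediction in time polynomial in $n$ and exponential only in the depth.

## 1. Introduction

Imagine a clinic whose triage program has sound rules but unreliable rule strengths. Its archive lists the findings for each past patient and the diagnosis chosen by a specialist. Nobody recorded certainty factors for the diagnoses or for intermediate conclusions. The clinic wants to use the archive to diagnose the next patient as the specialist would.

The obvious plan is to compute strengths that reproduce the archive. Valtorta [20] proved this intractable for very shallow rule bases, and concluded that refinement is unlikely to yield expert systems that improve with experience. He found one tractable situation: in a MIN/MAX tree, strengths can be computed if one is told which argument wins at each MIN and MAX in each case. The same information does not help with the probabilistic sum.

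The clinic, however, needs diagnoses, and strengths are only one way to obtain them. This paper studies the complexity of obtaining the diagnoses directly.

According to [20], classification systems tend to grow by acquiring more rules for the intermediate propositions they already have. Our main result, Theorem 2, is that MIN/MAX rule bases with a fixed number of intermediate propositions can be predicted in polynomial time under every distribution. The output is a decision list, not an assignment of strengths.

The method uses winners, but requires no expert to supply them. From unlabeled cases we compute a short list of regions, each containing a substantial share of the cases and each carrying a prediction of the winners. Whatever the true strengths are, the prediction is right throughout at least one region.

Section 2 gives the model. Section 3 develops the algorithm, and Section 4 applies it to rule bases. Section 5 proves lower bounds under a cryptographic assumption. Section 6 treats trees with independent inputs, an instance of the average-case question raised in [20]. Related work and open problems are in Section 7.

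## 2. A model of a rule base and a prediction protocol

A rule has the form IF $P_1\,\&\cdots\&\,P_k$ THEN $C$ WITH STRENGTH $s$, where $k\ge1$ and $s\in[0,1]$. Rule bases are acyclic. A proposition concluded by no rule is an *input*. Among the other propositions, those that occur in no premise are the *classes*, numbered $1,\dots,q$, and the rest are *intermediate*. The size $n\ge2$ bounds both the number of rules and the number of propositions.

A vector $x$ assigns a certainty factor (CF) in $[0,1]$ to each input. A rule contributes its strength times the *combinator* of the CFs in its premise. The CF of a conclusion is the *integrator* of the contributions made to it.

The combinator is MIN, except in Section 6. The integrator is a *t-conorm*: a commutative, associative, nondecreasing operation on $[0,1]$ with neutral element 0. Examples are MAX and the probabilistic sum $u+v-uv$. A *t-norm* is defined in the same way, with neutral element 1.

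For strengths $s$, let $f_s(x)$ be the class with the largest CF. Ties go to the lowest-numbered class.

**Problem name:** Rule Base Prediction (RP).

**Problem instance:** A rule base without its strengths; numbers $\varepsilon,\delta\in(0,1)$; independent cases $(x,y)$ from an unknown distribution, where $y=f_s(x)$ for unknown strengths $s$.

**Question:** With probability at least $1-\delta$, find a classifier $H$ such that $\Pr[H(x)\ne y]\le\varepsilon$.

This is PAC learning with an unrestricted hypothesis. Time bounds include the time to evaluate $H$. In the *noisy version*, we assume only that $\Pr[y\ne f_s(x)\mid x]\le\eta$ for every $x$, and we ask for $\Pr[H(x)\ne y]\le\eta+\varepsilon$.

Call an intermediate proposition *conjoined* if it shares some premise with another proposition. From now on, $r$ counts only the conjoined intermediate propositions. The others will cost nothing.

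The trees in the first reduction of [20] have $r=2$. Fitting remains NP-hard for $r=2$ with real strengths and class labels, by the following standard reduction from Set Splitting (compare [5, 16]).

Let class 1 have a single rule, of strength $b$, whose premise always has CF 1. Let class 2 follow from $h_1\,\&\,h_2$ with strength $a$, and let $h_j$ follow from input $i$ with strength $s_{ji}$. Put $C_j=\{i:as_{ji}>b\}$. The indicator vector of a set receives class 2 exactly when the set meets both $C_1$ and $C_2$. Label all singletons 1 and the given sets 2. These cases can be fitted exactly when some two-coloring splits every given set.

## 3. Predicting winners without estimates

A *tournament* has known features $a_1(x),\dots,a_k(x)\ge0$ and hidden weights $w_1,\dots,w_k\ge0$, where $k\ge1$. Contestant $i$ scores $w_ia_i(x)$. The *outcome* is 0 if all scores vanish. Otherwise it is the least index with the highest score.

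A *tournament tree* is a decision tree with a tournament at each internal node, one child for each outcome, and a class at each leaf. Features are defined for every $x$, whether or not $x$ reaches the node.

**Problem name:** Tournament Tree Prediction (TP).

**Problem instance:** As for RP, except that cases are classified by a tournament tree with $\Lambda$ leaves. Its shape and features are given. Its weights and leaf classes are hidden.

**Question:** As for RP.

**Theorem 1.** *TP and its noisy version can be solved with a number of cases, feature evaluations and arithmetic operations polynomial in $\Lambda$, $q$, $1/\varepsilon$ and $\log(1/\delta)$. On rational features, the numbers computed have length polynomial in these parameters and the length of the features.*

**Proof**

We first remove zeros. Let $G$ be the multiplicative group of expressions $u\omega^t$, where $u>0$ is real, $t$ is an integer, and $\omega$ is a formal infinitesimal. Thus $u\omega^t<u'\omega^{t'}$ if $t>t'$, or if $t=t'$ and $u<u'$.

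In each tournament, replace every zero weight or feature value by $\omega^2$. Add a contestant 0 with feature 1 and weight $\omega$. Write $\hat a_i$ and $\hat w_i$ for the results. Contestant 0 now loses to every score that was positive and beats every score that was zero. The outcome is therefore the least $i\in\{0,\dots,k\}$ that maximizes $\hat w_i\hat a_i(x)$.

For *trial weights* $c\in G^{k+1}$, define the sectors

$$\operatorname{Sec}(c,i)=\{x:\ c_i\hat a_i(x)\ge c_j\hat a_j(x)\text{ for all }j\}.$$

**Lemma 1.** *For all trial weights and all hidden weights, there is an index $i$ such that every $x\in\operatorname{Sec}(c,i)$ has outcome $i$.*

Take the least $i$ that maximizes $\hat w_i/c_i$. For $x$ in its sector and any $j$,

$$\hat w_i\hat a_i(x)=\frac{\hat w_i}{c_i}\,c_i\hat a_i(x)\ \ge\ \frac{\hat w_j}{c_j}\,c_j\hat a_j(x)=\hat w_j\hat a_j(x).$$

The inequality is strict for $j<i$. This proves Lemma 1.

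So trial weights, however inaccurate, are right about one sector. Since we do not know which one, we make all the sectors large.

**Lemma 2.** *Let $U$ be a multiset of input vectors, and let $m_0,\dots,m_k$ be positive integers with sum $|U|$. With polynomially many operations one can find $c$ and a partition $U_0,\dots,U_k$ of $U$ such that $|U_i|=m_i$ and $U_i\subseteq\operatorname{Sec}(c,i)$.*

Among partitions with these sizes, choose one that maximizes

$$\prod_i\prod_{x\in U_i}\hat a_i(x).$$

This is an assignment problem. The augmenting-path algorithm with Bellman–Ford searches [19, Section 17.2] solves it using only group operations and comparisons, so it applies in $G$. Every number it forms is a product of $O(|U|)$ features and inverses of features.

Put $d(i,j)=\max_{x\in U_i}\hat a_j(x)/\hat a_i(x)$. The product of the $d(i,j)$ around a simple cycle is at most 1. Otherwise, moving the maximizing vectors one step around the cycle would improve the partition and preserve its sizes.

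We can therefore define $c_i$ as the largest product along a walk starting at $i$, the empty walk having product 1. It is attained on a simple path and can be computed by Bellman–Ford. Now $c_i\ge d(i,j)c_j$, so $c_i\hat a_i(x)\ge c_j\hat a_j(x)$ for $x\in U_i$. This proves Lemma 2.

Given trial weights at every node, the *cell* of a leaf is the intersection of the sectors that correspond to the edges on its path.

**Lemma 3.** *Given a nonempty multiset $S$ of input vectors, one can find trial weights, with polynomially many operations, such that:*

*(a) every cell contains at least $|S|/\Lambda$ members of $S$;*

*(b) for every choice of hidden weights, there is a leaf to which all points of its cell are routed.*

Place $\Lambda$ copies of each member of $S$ at the root. Working downward, use Lemma 2 to send $|S|\Lambda_v$ copies to each node $v$, where $\Lambda_v$ counts the leaves in its subtree. Each leaf receives $|S|$ copies, all lying in its cell. They come from at least $|S|/\Lambda$ members of $S$, which gives (a). For (b), start at the root and always follow the index supplied by Lemma 1. This proves Lemma 3.

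The algorithm draws $m$ cases and initially lets $S$ contain all of them. It repeats the following steps while $|S|>\varepsilon m/4$.

1. Compute cells for $S$ by Lemma 3.
2. Choose a cell and a class that minimize the fraction of members of $S$ in the cell whose label differs from that class.
3. Append the pair to a decision list, and delete the members of the cell from $S$.

On a new input, $H$ returns the class paired with the first listed cell that contains the input. If there is no such cell, it returns class 1. By Lemma 3(a), there are at most $T=\lceil\Lambda\ln(4/\varepsilon)\rceil$ rounds.

It remains to bound the error. Let $f$ be the hidden classifier. For each list of at most $T$ cells with classes, let $H$ be its classifier and let $R$ be its last cell minus its earlier cells. Consider the events

$$\{x\in R\},\qquad \{x\in R,\ y\ne f(x)\},\qquad \{H(x)\ne y\}.$$

A cell is specified by a leaf and fewer than $\Lambda$ inequalities, one for each edge branching off its path. Each inequality compares a fixed function $\hat a_j/\hat a_i$ with a constant. On $2m$ cases, these events therefore cut out at most

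$$Q=3(T+1)\bigl(q\Lambda(2m+1)^\Lambda\bigr)^T$$

subsets.

Set $\gamma=\varepsilon^2/(32\Lambda)$. By the Vapnik–Chervonenkis inequality [21], every one of these events has sample frequency within $\gamma$ of its probability, except with probability at most $4Qe^{-m\gamma^2/8}$. A polynomial $m$ makes this at most $\delta$. Assume that all the frequencies are this accurate.

In any round, consider the cell given by Lemma 3(b). The function $f$ is constant on it. Let $R$ be this cell minus the cells already listed, and let $p$ be the sample frequency of $R$. Then $p\ge\varepsilon/(4\Lambda)$. The frequency of cases in $R$ with $y\ne f(x)$ is at most

$$\eta\Pr[x\in R]+\gamma\ \le\ \eta p+2\gamma\ \le\ (\eta+\varepsilon/4)p.$$

The pair chosen in step 2 thus has error fraction at most $\eta+\varepsilon/4$. At most $\varepsilon m/4$ cases are never covered. So $H$ has sample error at most $\eta+\varepsilon/2$, and true error at most $\eta+\varepsilon$. The algorithm does not use $\eta$.

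(End of proof.)

## 4. MIN/MAX rule bases as classifiers

An integrator is not immediately a tournament, because the premises of its rules depend on hidden strengths. We deal with the intermediate propositions one at a time. Once the winner for a proposition is known, its CF is a known feature times an unknown constant. Later tournaments can absorb that constant into their weights.

**Theorem 2.** *For MIN/MAX rule bases with $r$ conjoined propositions, RP and its noisy version can be solved with*

$$n^{O(r+1)}\operatorname{poly}\bigl(1/\varepsilon,\log(1/\delta)\bigr)$$

*cases and arithmetic operations. For fixed $r$ and rational input CFs, the running time in bits is polynomial.*

**Proof**

We construct a tournament tree whose shape and features depend only on the rule base. For every $s$, suitable weights will make it compute $f_s$.

*(A) Removing propositions that are not conjoined.* Call a rule a *transfer* if its premise is a single intermediate proposition that is not conjoined. Every other premise contains only inputs and conjoined propositions.

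Take a rule $\rho$ that is not a transfer. Let $C$ be a class or conjoined proposition that is reached from the conclusion of $\rho$ by zero or more transfers. Create a rule with the premise of $\rho$ and conclusion $C$. Its strength $s_{C\rho}$ is $s_\rho$ times the largest product of strengths along such a sequence of transfers.

Multiplication by a nonnegative number distributes over MAX. Hence the new rules give the same CFs to all classes and conjoined propositions. Each of these has at most $n$ new rules.

Let $h_1,\dots,h_r$ be the CFs of the conjoined propositions, in topological order. Let $\varphi_\rho(x)$ be the smallest input CF in the premise of $\rho$, or 1 if the premise contains no input. Let $J_\rho$ index its conjoined propositions. The CF of $C$ is

$$\max_\rho\ s_{C\rho}\min\bigl(\{\varphi_\rho(x)\}\cup\{h_l(x):l\in J_\rho\}\bigr),\tag{1}$$

where $\rho$ ranges over the premises of the new rules for $C$.

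For each $x$, sort the numbers $\varphi_\rho(x)$, breaking ties by rule number. Write $\varphi_{(1)}(x)\le\varphi_{(2)}(x)\le\cdots$ for the result, and $\kappa_\rho(x)$ for the position of $\rho$. These are known functions of $x$.

*(B) The invariant.* The tree is built in stages. Each node $v$ at which stage $j$ ends carries the following data, which do not depend on $s$.

1. Features $g_1,\dots,g_j$ such that $h_l(x)=W_lg_l(x)$ for every $x$ reaching $v$. The constants $W_l\ge0$ depend only on $s$ and $v$.
2. A list of the symbols $\varphi_{(1)},\varphi_{(2)},\dots$ and $h_1,\dots,h_j$, ordered so that their values are nondecreasing for every $x$ reaching $v$.

At stage 0 the list contains only the $\varphi_{(i)}$. Using sorted positions instead of individual rules allows one list to serve all cases that reach $v$.

*(C) Turning (1) into a tournament.* Suppose that the premises for $C$ involve no conjoined proposition beyond the first $j$. If $J_\rho$ is nonempty, let $l(\rho)\in J_\rho$ be the index whose symbol comes first in the list at $v$.

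Say that $\rho$ is *input-limited* at $x$ if $J_\rho$ is empty, or if $\varphi_{(\kappa_\rho(x))}$ precedes $h_{l(\rho)}$ in the list. This can be decided from $x$ and $v$ alone. Give $\rho$ two contestants, omitting the second when $J_\rho$ is empty:

| Contestant | Feature if input-limited | Feature otherwise | Weight |
|---|---|---|---|
| First | $\varphi_\rho(x)$ | $0$ | $s_{C\rho}$ |
| Second | $0$ | $g_{l(\rho)}(x)$ | $s_{C\rho}W_{l(\rho)}$ |

For $x$ reaching $v$, the invariant shows that the larger of these two scores is the contribution of $\rho$ to (1). Thus the CF of $C$ is the highest score in a tournament with at most $2n$ contestants.

*(D) Stage $j+1$.* At $v$, hold this tournament for $h_{j+1}$. On outcome 0, set $g_{j+1}=0$ and $W_{j+1}=0$, and put $h_{j+1}$ first in the list. On any other outcome, let $g_{j+1}$ and $W_{j+1}$ be the winner's feature and weight.

In the latter case $h_{j+1}>0$, and it must still be inserted in the list. Compare it with the items from first to last. Every item is a known feature times a constant, so each comparison is a tournament with two contestants, of which $h_{j+1}$ is the first.

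On outcome 2, insert $h_{j+1}$ before the item and end the stage. On outcome 1, proceed to the next item, or append $h_{j+1}$ if none remains. Outcome 0 cannot occur for a case reaching this node, so we make it a leaf with an arbitrary class.

The invariant is restored. The first tournament has at most $2n+1\le3n$ outcomes. An insertion has at most $2(n+j)+1\le4n$ exits. A stage therefore multiplies the number of leaves by at most $12n^2$.

*(E) The class.* After stage $r$, hold one tournament among the contestants supplied by (C) for all classes, listed in order of class. Label each outcome with its winner's class, and label outcome 0 with class 1. This gives $f_s(x)$, including the tie rule. There are at most $2n^2+1$ outcomes.

The tree has at most $(12n^2)^{r+1}$ leaves. It can be built, and its features evaluated, in time polynomial in this bound. Every feature value is 0, 1 or an input CF. Theorem 1 now applies.

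(End of proof.)

Three other prediction problems are covered by these theorems.

- **Ordered outputs.** For the ordering protocol of [20, Section 4], let a case be a pair of input vectors, labeled by which one gives the larger output. Two copies of the net form a classifier with $2r$ conjoined propositions, so Theorem 2 applies.
- **Functions of several tropical halfspaces.** A tropical halfspace in $N$ nonnegative variables is a condition $\max_i u_ix_i\ge\max_i v_ix_i$, with $u,v\ge0$. Any function of $t$ such conditions has a tournament tree with $(2N+1)^t$ leaves. It is predictable in polynomial time for fixed $t$, even when the function and all coefficients are unknown.
- **Decision trees with unknown thresholds.** A test $a(x)\ge\theta$, with $a\ge0$ and $\theta>0$, is a tournament with features $(a,1)$ and weights $(1,\theta)$. Trees of such tests with given shape and features are therefore predictable in time polynomial in their size. Adjusting their thresholds to fit data is NP-complete [12].

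## 5. The exponent and the integrator

The lower bounds use the following assumption, in the form given by Daniely and Vardi [7]. The reductions adapt their encoding of index tuples.

Fix a predicate $P:\{0,1\}^k\to\{0,1\}$ and an integer $\lambda>1$. Draw a uniform secret $\sigma\in\{0,1\}^N$. Draw $N^\lambda$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices, and label each by $P(\sigma_{i_1},\dots,\sigma_{i_k})$. Call $P$ *$\lambda$-secure* if no probabilistic polynomial-time algorithm, given the tuples, distinguishes these labels from independent fair bits with advantage above $1/3$ for all large $N$.

**Assumption L.** For every integer $\lambda>1$, some predicate is $\lambda$-secure.

**Theorem 3.** *Suppose that a predicate of arity $k$ is $\lambda$-secure. For each family below, no polynomial-time algorithm solves RP with $\varepsilon=\delta=1/20$ from $o(n^\lambda)$ cases.*

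*(a) MIN/MAX rule bases with $r\le2k$.*

*(b) Rule bases with one intermediate proposition and at most two propositions per premise, whose integrator is any fixed continuous t-conorm other than MAX.*

*Both statements hold with strengths in $\{0,1\}$ and input CFs from a fixed finite set of rationals.*

**Remark.** Under Assumption L, part (b) excludes every polynomial-time algorithm. Together with Theorem 2, it shows that MAX is the only continuous t-conorm for which RP is polynomial for each fixed $r$. Part (a) shows that the exponent in Theorem 2 must grow with $r$. If the candidate predicates of Applebaum and Lovett [3], which have $k=O(\lambda)$, are secure, then it must grow linearly.

**Proof**

We construct rule bases of size $O(N)$, with strengths determined by $\sigma$, that map an encoding of each tuple to its label. The rule structure and the encoding will not depend on $\sigma$. We name the two classes 0 and 1.

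This suffices. A distinguisher can train the supposed algorithm on all but one tuple, and accept if it predicts the last label. It accepts with probability at least $0.9$ on generated labels and exactly $1/2$ on random labels.

(a) Use inputs $x_{ji}$, equal to 1 when $i=i_j$ and to 0 otherwise. Let $x_{ji}$ conclude $h_j^1$ with strength $\sigma_i$, and $h_j^0$ with strength $1-\sigma_i$. For each $u\in\{0,1\}^k$, add a rule of strength 1 from $h_1^{u_1}\,\&\cdots\&\,h_k^{u_k}$ to class $P(u)$. Exactly one of these last rules has a nonzero contribution, and it concludes the required label.

(b) Let $\oplus$ be the integrator. We use the representation theorem for continuous t-conorms [13, Chapter 5]. Since $\oplus\ne\max$, there are an interval $[a,b]\subseteq[0,1]$ with $a<b$ and a continuous, strictly increasing $g:[a,b]\to[0,\infty]$ with $g(a)=0$, such that

$$u\oplus v=g^{-1}\bigl(g(u)+g(v)\bigr)$$

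whenever $u,v\in[a,b]$ and $g(u)+g(v)<g(b)$.

Put $K=2^k$, choose $\beta>0$ with $4K^2\beta<g(b)$, and write $\langle t\rangle=g^{-1}(\beta t)$. On these codes, $\oplus$ computes sums up to $4K^2$, and MIN computes minima.

Let $x_{ji}=\langle2^{j-1}\rangle$ when $i=i_j$, and let it be 0 otherwise. Each $x_{ji}$ concludes $h$ with strength $\sigma_i$. One further rule contributes the constant input $\langle1\rangle$. Then

$$h=\langle t\rangle,\qquad t=1+\sum_{j=1}^k2^{j-1}\sigma_{i_j}\in\{1,\dots,K\}.$$

The integer $t$ determines the label. Set $F(t)=1$ for label 1 and $F(t)=-1$ for label 0, and set $F(0)=0$. Define

$$\Delta_t=F(t)-F(t-1),\qquad \Delta_{K+1}=0,\qquad c_l=\Delta_l-\Delta_{l+1}.$$

Then $|c_l|\le4$. Comparing successive differences in $t$ gives

$$\sum_{l=1}^Kc_l\min(t,l)=F(t).$$

For each $l$, add $|c_l|$ rules of strength 1, each conjoining $h$ with a fresh input of constant CF $\langle l\rangle$. They conclude class 1 if $c_l>0$ and class 0 if $c_l<0$. The sums encoded by the two class CFs differ by $F(t)$, so the correct class wins strictly. A class with no rules is given CF 0.

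Finally, the codes may be irrational. Zero contributions do not affect $\oplus$, so the class CFs are given by $K$ pairs of continuous functions of $\langle1\rangle,\dots,\langle K\rangle$. These functions do not depend on $N$. Each pair is strictly ordered, so replacing the codes by sufficiently close fixed rationals preserves every label.

(End of proof.)

## 6. Trees with independent inputs

The nets of Theorem 3(b) use one proposition in many premises, and their inputs are correlated. In shallow nets with neither feature, the choice of integrator does not matter.

**Theorem 4.** *Suppose that no proposition occurs more than once among the premises, that every chain has at most $d$ rules, and that the input CFs are independent. Let the combinators and integrators be arbitrary measurable t-norms and t-conorms. Then RP can be solved with $\operatorname{poly}(n,2^d,1/\varepsilon,1/\delta)$ cases and operations. The algorithm need not know the operations or the input distributions.*

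**Proof**

Fix a class $C$, and let $f$ be the indicator that $C$ is selected. Call a set $V$ of inputs *ordered* if the functions $z\mapsto f(u,z)$ are pairwise comparable pointwise. Here $u$ assigns the inputs in $V$ and $z$ assigns the others. Put $\mu_V(u)=\mathbb E_zf(u,z)$. For ordered $V$,

$$\mathbb E_z|f(u,z)-f(u',z)|=|\mu_V(u)-\mu_V(u')|.\tag{2}$$

The inputs below any group of arguments of one combinator or integrator form an ordered set. Indeed, they affect $f$ monotonically through a single number. The inputs of any group of rival classes also form an ordered set: they require the CF of $C$ to lie in an upper half-line, and upper half-lines are nested.

Join the rivals at one gate, and join that gate to $C$ at the root. A path now has at most $2d+2$ gates. By Kraft's inequality, a gate whose arguments have $n_1,\dots,n_k$ inputs can be replaced by a binary tree in which argument $i$ has depth at most $\lceil\log_2(\sum_jn_j/n_i)\rceil$. We obtain a binary tree of ordered sets, with at most $2n$ nodes and depth at most $\log_2n+2d+2$.

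Fix a positive integer $B$. Working upward, we build an estimate $\nu_V$ of $\mu_V$ with values in $\{0,1/B,\dots,1\}$. First we choose a partition $\Pi_V$ of the assignments to $V$:

- At a leaf, draw $B$ values of the input. The blocks are these values and the open intervals they determine.
- At a node with children $L$ and $R$, the blocks are the level sets of $(\nu_L,\nu_R)$.

Then draw $M=2B^2(B+1)^2$ fresh cases. Average $f$ in each block, using 0 for an empty block, and round to a multiple of $1/B$ to obtain $\nu_V$.

A block of probability $p$ has expected sampling error at most $\sqrt{2/(Mp)}$. This follows from Jensen's inequality and the bound $\mathbb E[1/(Z+1)]\le1/(Mp)$ for its binomial count $Z$. There are at most $(B+1)^2$ blocks. By Cauchy–Schwarz, sampling and rounding together cost at most $2/B$ in expected absolute error.

Let $e_V=\mathbb E|\mu_V-\nu_V|$, with the expectation also taken over training cases. Draw $u$, and draw $u'$ independently from the conditional distribution in the block of $u$. Jensen's inequality gives

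$$e_V\le\mathbb E|\mu_V(u)-\mu_V(u')|+2/B.\tag{3}$$

At a leaf, $\mu_V$ is monotone. Suppose that the boundary of $\{\mu_V>t\}$ separates $u$ from $u'$. Among $u$ and the $B$ drawn values, $u$ must then be the unique point nearest that boundary on its side. By symmetry this has probability at most $2/(B+1)$. Integrating over $t\in[0,1]$ gives $e_V\le4/B$.

At an internal node, independence lets us resample $u_L$ and $u_R$ separately, each within a level set of its estimate. This preserves their distributions. Changing one at a time and applying (2),

$$\begin{aligned}
\mathbb E|\mu_V(u)-\mu_V(u')|
&\le\mathbb E|\mu_L(u_L)-\mu_L(u'_L)|+\mathbb E|\mu_R(u_R)-\mu_R(u'_R)|\\
&\le2e_L+2e_R.
\end{aligned}$$

Unrolling (3) now bounds the error at the root by

$$\frac4B\sum_V2^{\operatorname{depth}(V)}\le\frac{32n^24^d}{B}.$$

Do this for every class, and select a class with the largest estimate. A mistake requires some estimate to be wrong by at least $1/2$. The expected classification error is therefore at most $64n^34^d/B$. Take $B=\lceil64n^34^d/(\varepsilon\delta)\rceil$ and apply Markov's inequality.

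(End of proof.)

## 7. Conclusions

### 7.1. Related work

**Changing the representation.** Pitt and Valiant [16] showed that an NP-hard fitting problem can become easy when the hypothesis may take another form. Their argument expands a Boolean formula into a polynomial list of candidate clauses. Real strengths and class-only labels provide no such finite list.

Even with no intermediate propositions, fitting a MAX classifier involves two-sided tropical inequalities, which are tied to mean payoff games [1]. Algorithms for those games have recently improved greatly (see, for example, [15]). We do not use them. Unless P = NP, even a polynomial algorithm for the games would not yield one for fitting nets with $r=2$.

**Balancing and covering.** Lemma 2 is assignment duality. A geometric form appears in Aurenhammer, Hoffmann and Aronov [4]. The comparison in Lemma 1 is familiar from monotone homogeneous maps. Related balanced points occur in tropical classification [10] and in fixed-point algorithms [6]. The covering loop is Rivest's [17], and its use under bounded noise follows [8].

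The closest learning algorithms concern ordinary halfspaces. Diakonikolas, Tzamos and Kane [9] balance the cases by a Forster transform, classify a fraction of them, and repeat. Alman, Patel and Servedio [2] fix several halfspaces successively and obtain a subexponential algorithm for functions of them. The contribution here is that tournaments can be fixed exactly, at a total cost given by the number of leaves, and that MIN/MAX nets with few conjoined propositions have small tournament trees.

**Independent inputs.** Schapire [18] learns probabilistic read-once Boolean formulas under product distributions, without knowing their structure. Theorem 4 needs the structure and pays for depth, but allows real inputs and unknown operations. The idea of merging ordered states by their acceptance probabilities comes from monotone branching programs [14]. It was used for learning with membership queries in [11].

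### 7.2. Summary of results

MIN/MAX rule bases with a fixed number of conjoined propositions can be predicted in polynomial time, although fitting their strengths is NP-hard. Under Assumption L, the analogous statement fails for every other continuous t-conorm. The distinction that Valtorta observed between MAX and the probabilistic sum thus persists when the learner may use any representation. It disappears for trees of logarithmic depth with independent inputs.

### 7.3. Directions for future work

The polynomial bounds have not been optimized and are too large for direct use. Three theoretical questions are left open here.

1. Can MIN/MAX classifiers of depth two, with two propositions per premise but unbounded $r$, be predicted in polynomial time? Theorem 3(a) uses longer premises and does not exclude this.
2. Can the exponential dependence on depth be removed from Theorem 4?
3. When do independent inputs allow the strengths themselves to be fitted efficiently?

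## References

1. Akian, M., S. Gaubert, and A. Guterman. "Tropical Polyhedra Are Equivalent to Mean Payoff Games." *International Journal of Algebra and Computation*, 22 (2012).
2. Alman, J., S. Patel, and R.A. Servedio. "Learning Functions of Halfspaces." arXiv:2603.08700, 2026.
3. Applebaum, B. and S. Lovett. "Algebraic Attacks against Random Local Functions and Their Countermeasures." *STOC*, 2016.
4. Aurenhammer, F., F. Hoffmann, and B. Aronov. "Minkowski-Type Theorems and Least-Squares Clustering." *Algorithmica*, 20 (1998).
5. Blum, A. and R.L. Rivest. "Training a 3-Node Neural Network Is NP-Complete." *COLT*, 1988.
6. Chen, X., Y. Li, and M. Yannakakis. "Computing a Fixed Point of Contraction Maps in Polynomial Queries." *STOC*, 2024.
7. Daniely, A. and G. Vardi. "From Local Pseudorandom Generators to Hardness of Learning." *COLT*, 2021.
8. Diakonikolas, I., T. Gouleakis, and C. Tzamos. "Distribution-Independent PAC Learning of Halfspaces with Massart Noise." *NeurIPS*, 2019.
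9. Diakonikolas, I., C. Tzamos, and D.M. Kane. "A Strongly Polynomial Algorithm for Approximate Forster Transforms and Its Application to Halfspace Learning." *STOC*, 2023.
10. Gärtner, B. and M. Jaggi. "Tropical Support Vector Machines." Technical report, 2008.
11. Gopalan, P., A. Klivans, and R. Meka. "Learning Functions of Halfspaces Using Prefix Covers." *COLT*, 2012.
12. Harviainen, J., F. Sommer, and M. Sorge. "Improving Decision Trees through the Lens of Parameterized Local Search." arXiv:2510.12726, 2025.
13. Klement, E.P., R. Mesiar, and E. Pap. *Triangular Norms.* Kluwer, 2000.
14. Meka, R. and D. Zuckerman. "Pseudorandom Generators for Polynomial Threshold Functions." *SIAM Journal on Computing*, 42 (2013).
15. OpenAI. "Deterministic Quasipolynomial-Time Mean-Payoff Games." Preprint, github.com/openai/math, 2026.
16. Pitt, L. and L.G. Valiant. "Computational Limitations on Learning from Examples." *Journal of the ACM*, 35 (1988).
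17. Rivest, R.L. "Learning Decision Lists." *Machine Learning*, 2 (1987).
18. Schapire, R.E. "Learning Probabilistic Read-Once Formulas on Product Distributions." *Machine Learning*, 14 (1994).
19. Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
20. Valtorta, M. "Some Results on the Computational Complexity of Refining Confidence Factors." *International Journal of Approximate Reasoning*, 5 (1991).
21. Vapnik, V.N. and A.Ya. Chervonenkis. "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities." *Theory of Probability and Its Applications*, 16 (1971).
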